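# Asynchronous Decomposition of Multistage Stochastic Convex Programs with poly(d, log(N/ε)) Subproblems per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic decomposition method for multistage stochastic convex programs with bounded, normalized variables and costs. The scenario tree is explicit, with $N$ nodes and $d$ variables per node. Each node has one task. The tasks solve regularized subproblems in parallel and in any order, and they communicate through buffers of bounded size. The method either returns an $\varepsilon$-feasible, $\varepsilon$-optimal policy or correctly reports inconsistency.

For every order of execution, the number of subproblems solved by each task and the number of bits sent over each arc are polynomial in $d$ and $\log(N/\varepsilon)$. The horizon and the branching enter only through $\log N$. No smoothness, constraint qualification or recourse assumption is needed. The bounds concern work and communication, not elapsed time.

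## 1 Introduction

The aim of this paper is to bound the effort that each single node must spend when a multistage stochastic program is solved by asynchronous decomposition.

Let $\mathcal T$ be a scenario tree with $N$ nodes and root $1$. Node $n$ has a predecessor $\pi(n)$, a probability $\bar p_n$ and a decision $x_n\in\mathbb R^d$. The problem is to

$$\text{minimize}\quad \sum_n \bar p_n c_n^\top x_n \tag{1.1}$$

subject to

$$(x_{\pi(n)},x_n)\in X_n\quad\text{for all } n. \tag{1.2}$$

The sets $X_n\subseteq[-1,1]^{2d}$ are closed and convex, and $\|c_n\|_1\le1$. At the root, $x_{\pi(1)}=x_0$ is given and $X_1\subseteq\{x_0\}\times\mathbb R^d$. The shape of $\mathcal T$ is known in advance, but $X_n$ and $c_n$ are known only at node $n$. Bounded multistage linear programs have this form after scaling. Bounded convex costs are covered by an epigraph variable.

For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a policy in which every pair $(x_{\pi(n)},x_n)$ is within $\varepsilon$ of $X_n$ in the maximum norm, and whose cost is at most the optimal value plus $\varepsilon$.

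Earlier methods fall into three groups.

The first consists of nested cutting plane methods [4]. Ruszczyński [17] showed that, for linear problems, regularized subproblems with a bounded number of cuts can be processed asynchronously without losing finite termination. He gives no complexity bound. In his method a node moves its regularizing point only after its successors have reached optimality, so the efforts of the stages remain nested. For dual dynamic programming, the bounds of [13,18] are exponential in $d$. More recent bounds are polynomial in the horizon [14] or free of the dimension [2]. We know of no bound for these methods that is polynomial in the horizon, $d$ and $\log(1/\varepsilon)$ at once.

The second group consists of splitting methods, such as progressive hedging [16] and asynchronous projective splitting [6]. Their subproblems are local, but polynomial dependence on $\log(1/\varepsilon)$ is known only with constants that depend on the conditioning of the problem.

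The third group is the closest in complexity. Dong, Lee and Ye [10] solve linear programs of small treewidth in nearly linear time by an interior point method. Dong et al. [9] minimize a sum of convex functions with a total number of subgradient calls nearly linear in the sum of their dimensions. Ghadiri et al. [12] adapt that method to processors sharing a blackboard. These methods follow one centrally coordinated sequence of iterates, and their bounds are totals over all blocks.

We obtain high-accuracy bounds that hold separately at every node and every arc, for every order of processing. With $\ell=\ln(2dN/\varepsilon)$, Theorem 2 shows that

- each task solves $O(d^8\ell^9)$ regularized subproblems in $O(d)$ variables;
- each task stores $O(d^2\ell)$ numbers besides its own data;
- each arc of $\mathcal T$ carries $O(d^{11}\ell^{12})$ bits.

For linear problems the subproblems are convex quadratic programs. Unlike [17], we compute an $\varepsilon$-solution rather than an exact one.

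Several ingredients are known. Progress is measured by a determinant, as in rescaling algorithms [7,11]. Exponential potentials and local balancing come from [1,15]. Our trial points form affine decision rules in the sense of [3], and the rebalancing of the tree is standard [5]. The new element is a buffer that combines these devices so that errors are not amplified from one level to the next.

Section 2 restates the problem and outlines the method. Section 3 studies the subproblems and their cuts. The tasks are defined in section 4, and the bounds are proved in section 5.

## 2 Outline of the method

The method works with the following feasibility problem. Let $\mathcal H$ be a rooted tree of $N$ tasks with at most $h$ levels. Task $u$ has a predecessor $u^-$ and a set $S(u)$ of at most three successors. It sees a set $V_u$ of coordinates of a vector $y$, and the tasks that see any given coordinate form a nonempty connected subtree. Given closed convex sets $Z_u\subseteq[-1,1]^{V_u}$, we must

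$$\text{find } y \text{ such that } y_{V_u}\in Z_u \text{ for all } u. \tag{2.1}$$

Put $J_u=V_u\cap V_{u^-}$, with $J_u=\emptyset$ at the root, and $m_u=1+|J_u|$. Let $m\ge2$ be an upper bound on all $m_u$. For $0<r\le1$ we call (2.1) *$r$-feasible* if its solution set contains a cube $\{y:\|y-y^*\|_\infty\le r\}$.

We bring (1.1)–(1.2), with a bound $\theta$ on the cost, to this form in two steps.

**Reducing the degrees.** Join every node of $\mathcal T$ to its first successor and to its next sibling. This gives a tree $\mathcal B$ on the same nodes, with degrees at most three. Give node $n$ three *ports* $(x,v)$, $(x',v')$, $(x'',v'')$ in $\mathbb R^{d}\times\mathbb R$. Its second port is identified with the first port of its next sibling, and its third port with the first port of its first successor. The vector $y$ consists of all ports.

Let $Y_n\subseteq[-1,1]^{3d+3}$ be defined by

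$$x'=x,\qquad (x,x'')\in X_n,\qquad v=v'+v''+\bar p_nc_n^\top x''/N. \tag{2.2}$$

We also require $v'=0$ if $n$ has no next sibling, $v''=0$ if $n$ is a leaf, and $v\le\theta/N$ if $n=1$. Put $r=\varepsilon/(12N^2)$. The constraint of node $n$ is that its ports lie in

$$\tfrac12Y_n+[-r,r]^{3d+3}. \tag{2.3}$$

This system has two properties.

**(R1)** *If some feasible policy has cost at most $\theta$, then the system is $r$-feasible.*

Indeed, let $v$ at node $n$ be $1/N$ times the cost of the subtrees of $n$ and its later siblings. This gives ports lying in all the sets $Y_n$. Half of this vector is the center of the required cube.

**(R2)** *Suppose that each node holds a point of (2.3), and that copies of the same coordinate differ by at most $r$. Then the nodes can read off a policy that satisfies (1.2) within $\varepsilon$ and has cost at most $\theta+\varepsilon/2$.*

Each node takes a point of $Y_n$ from the representation (2.3) and sets $x_n=x''$. Across an edge of $\mathcal B$ these points differ by at most $6r$. So the component $x$ at node $n$ is within $6rN\le\varepsilon$ of $x_{\pi(n)}$. Summing the last equation of (2.2) over all nodes bounds the cost by $\theta+6rN^2=\theta+\varepsilon/2$.

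**Reducing the depth.** A *cluster* is a connected set of nodes of $\mathcal B$. Its *boundary* consists of the edges with exactly one end in it. Starting from the whole tree, choose a pivot in each cluster:

- if the boundary has at most two edges, choose a node whose removal leaves components of at most half the size;
- if it has three edges, choose the node common to the three paths between their inner ends.

The components left by removing the pivot are the successor clusters. They have at most three boundary edges in the first case and at most two in the second. Hence the size is halved at least once in every two levels.

Every node is the pivot of exactly one cluster, and this defines $\mathcal H$. Let $V_u$ consist of the ports of $u$ and the ports on the boundary of its cluster. Let $Z_u$ be given by (2.3), with the remaining coordinates in $[-1,1]$. The port on an edge of $\mathcal B$ is seen exactly by the tasks on the path of $\mathcal H$ between the two ends of that edge. The set $J_u$ consists of the boundary ports. We thus obtain (2.1) with

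$$m=3d+4,\qquad h\le2\log_2N+1. \tag{2.4}$$

The link between $u$ and $u^-$ can be routed inside the cluster of $u^-$. An edge of $\mathcal B$ then carries at most $3h$ links. An arc of $\mathcal T$ serves at most two edges of $\mathcal B$, so it carries at most $6h$ links.

**Example 1.** For a deterministic dynamic problem, $\mathcal B$ is a chain. The clusters are time intervals, and each pivot is the middle stage of its interval.

**Example 2.** For a two-stage problem, $\mathcal B$ is a path through the first stage and all scenarios. There is no master problem, since every task has at most four neighbors.

Between $u$ and $u^-$ we place a buffer. It proposes an affine family of values for the shared variables, with one group of parameters of its own and one group for each buffer above it. A task checks that the families in its buffers are approximately feasible for $Z_u$. If they are not, it finds a cut and subtracts a small multiple of it from the buffers.

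When all tasks are satisfied, one pass from the root yields an exact solution of (2.1). The discrepancy at each buffer is absorbed by that buffer's own parameters, whose effect all lower tasks have already allowed for.

## 3 Cuts

We use Euclidean norms for vectors and Frobenius norms for matrices. Fix the constants

$$k=mh,\qquad \rho=\frac1{4k},\qquad \eta=\frac1{24k},\qquad \Lambda=m\ln\frac{2mN}{r},$$

$$K=\frac{16\Lambda}{\rho^2},\qquad G=K\rho,\qquad \delta=\frac{\eta}{8G^2},\qquad \gamma=\frac{\eta\delta}{8}.$$

Note that $\Lambda\ge\max\{1,\ln N\}$, $G\ge64m$ and $G^2\ge16K$.

Every task $e$, including the root, has a buffer, also denoted by $e$. Task $u$ uses the buffers $E_u=\{u\}\cup S(u)$. Write $u\succeq a$ if $u$ lies in the subtree of $a$, including $a$ itself. The *labels* of $u$ are

$$L_u=\{(a,j):\ u\succeq a,\ 1\le j\le m_a\},\qquad |L_u|\le k.$$

Buffer $e$ stores a counter $q_e$ and a matrix $M_e$ with $m_e$ columns. The rows $M_e^i$ are indexed by $i\in\{0\}\cup L_e$. The rows $(e,j)$ form a square nonsingular matrix $P_e$, and the other rows form a matrix $B_e$. Initially $P_e=I$, $B_e=0$ and $q_e=0$. Define

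$$R_e=B_eP_e^{-1},\qquad f(M_e)=\frac K2\|R_e\|^2-\ln|\det P_e|,\qquad w_e=\exp\big(f(M_e)+\gamma q_e\big). \tag{3.1}$$

The potential $\Phi=\sum_ew_e$ initially equals $N$. It is used only in the analysis.

Each buffer defines a pair of dual norms on $\mathbb R^{m_e}$,

$$\|x\|_e=\|P_ex\|/w_e,\qquad \|g\|_e^*=w_e\|P_e^{-\top}g\|.$$

Its *regularizing points* $\xi_e^i$, $i\in\{0\}\cup L_e$, are the transposed rows of $-w_e\nabla f(M_e)$. Differentiation gives

$$\nabla_Bf=KRP^{-\top},\qquad \nabla_Pf=-(I+KR^\top R)P^{-\top}. \tag{3.2}$$

Consequently, for all $\lambda\in\mathbb R^{m_e}$,

$$\Big\|\sum_j\lambda_j\xi_e^{(e,j)}\Big\|_e=\|(I+KR_e^\top R_e)\lambda\|\ge\|\lambda\|. \tag{3.3}$$

Task $u$ works with the closed convex cone

$$C_u=\{(\tau,\tau y):\ \tau\ge0,\ y\in Z_u\}\cup\{0\}.$$

For $z\in C_u$ and $e\in E_u$, let $z_{[e]}\in\mathbb R^{m_e}$ consist of $\tau$ and the coordinates in $J_e$.

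A *probe* of $u$ is a pair $(i,s)$ with $i\in L_u$ and $s=\pm1$. It defines the points $\zeta_e=\xi_e^0+s\xi_e^i$, $e\in E_u$, and the *regularized subproblem*

$$\text{minimize}\quad\sum_{e\in E_u}\|z_{[e]}-\zeta_e\|_e^2\quad\text{subject to}\quad z\in C_u. \tag{3.4}$$

The minimum is attained, because $\tau$ bounds all coordinates on $C_u$ and occurs in the objective.

A *witness* for the probe is a point $z\in C_u$ with $\|z_{[e]}-\zeta_e\|_e\le4\eta$ for all $e\in E_u$. A *cut* is a nonzero family $g=(g_e)_{e\in E_u}$ such that

$$\sum_{e\in E_u}g_e^\top z_{[e]}\ge0\quad\text{for all } z\in C_u. \tag{3.5}$$

It is *deep* for the probe if

$$\sum_{e\in E_u}g_e^\top\zeta_e\le-\eta\sum_{e\in E_u}\|g_e\|_e^*. \tag{3.6}$$

**Lemma 1.** *Let $z$ solve (3.4). Either $z$ is a witness, or $g_e=w_e^{-2}P_e^\top P_e(z_{[e]}-\zeta_e)$ defines a cut that satisfies (3.6) with $2\eta$ in place of $\eta$.*

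*Proof.* Let $\Delta^2$ be the optimal value. If $\Delta\le4\eta$, then $z$ is a witness. Otherwise, the optimality conditions over a cone give (3.5) and $\sum_eg_e^\top z_{[e]}=0$. Hence $\sum_eg_e^\top\zeta_e=-\Delta^2\le-4\eta\Delta$. Since $\|g_e\|_e^*=\|z_{[e]}-\zeta_e\|_e$ and $|E_u|\le4$, we also have $\sum_e\|g_e\|_e^*\le2\Delta$. ∎

Let $g$ be deep for the probe $(i,s)$, and let it be scaled so that

$$\delta/2\le\max_{e\in E_u}\|P_e^{-\top}g_e\|\le\delta. \tag{3.7}$$

The corresponding *update* increases $q_e$ by one in one buffer attaining this maximum, and sets

$$M_e^0\leftarrow M_e^0-g_e^\top,\qquad M_e^i\leftarrow M_e^i-s\,g_e^\top\qquad(e\in E_u). \tag{3.8}$$

Among the matrices $P_e$, only $P_u$ can change.

**Lemma 2.** *Suppose that $\|R_e\|\le\rho/2$ for all $e$. After an update, all $P_e$ are nonsingular, $\|R_e\|\le\rho$ for all $e$, and $\Phi$ has not increased.*

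*Proof.* Fix $e\in E_u$, omit this index, and mark new values by a prime. Put $a=\|P^{-\top}g\|\le\delta$ and $D=M'-M$. Let $U$ and $W$ be the blocks of $DP^{-1}$ that correspond to $B$ and $P$. Since two rows change,

$$\alpha:=\|DP^{-1}\|=\sqrt2\,a\le\rho/4.$$

Thus $P'=(I+W)P$ is nonsingular and $R'=(R+U)(I+W)^{-1}$. It follows that

$$R'-R=(U-RW)(I+W)^{-1}=U-RW-(R'-R)W.$$

As $\|R\|\le1/8$, we have $\|U-RW\|\le9\alpha/8$ and $\|R'-R\|\le2\alpha$. In particular $\|R'\|\le\rho$, and

$$\tfrac12\|R'\|^2-\tfrac12\|R\|^2\le\langle R,U-RW\rangle+3\alpha^2.$$

The power series of the logarithm gives $-\ln|\det(I+W)|\le-\operatorname{tr}W+\alpha^2$. Put

$$t=\langle\nabla f(M),D\rangle=K\langle R,U-RW\rangle-\operatorname{tr}W.$$

Then $|t|\le(9G/16+\sqrt m)\alpha\le Ga$, and

$$f(M')-f(M)\le t+4K\alpha^2\le t+G^2a^2/2\le t+\eta a/16.$$

If the counter of this buffer is increased, then $a\ge\delta/2$, so $\gamma\le\eta a/4$. In all cases, therefore,

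$$\ln(w'/w)\le\bar t:=t+5\eta a/16.$$

We have $|\bar t|\le2Ga\le1$ and $\bar t^{\,2}\le4G^2a^2\le\eta a/2$. Hence

$$w'/w\le1+\bar t+\bar t^{\,2}\le1+t+\eta a.$$

By the definition of the regularizing points, $wt=g^\top\zeta$. Also $wa=\|g\|^*$. Restoring the index,

$$w_e'-w_e\le g_e^\top\zeta_e+\eta\|g_e\|_e^*.$$

The sum of the right sides over $E_u$ is nonpositive by (3.6). ∎

The next lemma is the reason why the levels do not multiply each other's effort. Each task is charged once for each of its labels.

**Lemma 3.** *Suppose that the buffers result from finitely many updates and that $\|R_e\|\le\rho$ for all $e$. If (2.1) is $r$-feasible, then $\ln|\det P_e|\le\Lambda$ for all $e$.*

*Proof.* Let $y$ be any solution of (2.1). Put

$$\hat y_e=(1,y_{J_e}),\qquad \nu_e=\|P_e\hat y_e\|,\qquad \nu=\sum_e\nu_e.$$

Since $B_e=R_eP_e$, every row $M_e^i$ of $B_e$ satisfies

$$|M_e^i\hat y_e|\le\rho\nu_e. \tag{3.9}$$

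For each update made by task $u$, the number $\sum_{e\in E_u}g_e^\top\hat y_e$ is nonnegative by (3.5). Let $\sigma_u$ be the sum of these numbers. The rows with index $0$ start at zero, so $\sum_eM_e^0\hat y_e=-\sum_u\sigma_u$. By (3.9),

$$\sum_u\sigma_u\le\rho\nu. \tag{3.10}$$

Now fix a label $(a,j)$ and consider $\sum_{e\succeq a}M_e^{(a,j)}\hat y_e$. Its initial value is a coordinate of $\hat y_a$, so it lies in $[-1,1]$. Only tasks $u\succeq a$ change it, and task $u$ changes it by at most $\sigma_u$ in total. The term $e=a$ is $(P_a\hat y_a)_j$, and (3.9) applies to all other terms. Therefore

$$|(P_a\hat y_a)_j|\le1+\sum_{u\succeq a}(\sigma_u+\rho\nu_u).$$

Sum this over all labels. Each task $u$ appears on the right $|L_u|\le k$ times, so (3.10) yields

$$\nu\le mN+2k\rho\nu=mN+\nu/2.$$

Thus $\|P_e\hat y_e\|\le2mN$ for every solution $y$ and every $e$.

Apply this to the center of the feasible cube and to its shifts by $r$ in each coordinate of $J_e$. The resulting $m_e$ vectors $\hat y_e$ have a determinant of absolute value $r^{m_e-1}\ge r^m$. Hadamard's inequality gives $|\det P_e|\,r^m\le(2mN)^m$. ∎

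## 4 Tasks

**BOX(u)**

This buffer holds $M_u$ and $q_u$ and is kept at task $u$. Only $u$ and $u^-$ may read it, lock it or change it.

**SUB(u)**

The root starts a *run* by sending a message down $\mathcal H$. Every task begins in mode 'go' and executes the same algorithm.

*Step 1.* Read the buffers in $E_u$.

*Step 2.* With the contents just read, solve (3.4) for every probe. Keep the witnesses and cuts given by Lemma 1.

*Step 3.* Lock the buffers in $E_u$. If their contents differ from those read at Step 1, unlock them and go to Step 1.

*Step 4.* If all probes have witnesses, unlock the buffers and wait in mode 'satisfied'. When a neighbor reports an update, return to mode 'go' and to Step 1.

*Step 5.* Otherwise choose any of the deep cuts and compute the update (3.7)–(3.8). If it would make $\ln|\det P_u|>\Lambda$, discard it, unlock the buffers and stay in mode 'alarm' for the rest of the run.

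*Step 6.* Carry out the update, report it to the neighbors, unlock the buffers and go to Step 1.

Reports that arrive while a task is busy are remembered. A buffer remains accessible in all modes. No lock is held while subproblems are solved, so neighbors can execute Step 2 at the same time.

The run ends when no task is in mode 'go' and no message is pending. We detect this by the scheme of Dijkstra and Scholten [8]. In a computation started by one process, where idle processes are activated only by messages, it lets that process detect termination with one acknowledgement per message. The root then asks, through $\mathcal H$, whether there was an alarm. If not, it starts the final pass.

**Final pass**

Let $z_u^{i,s}$ be the witnesses of task $u$. For numbers $\lambda_i$, $i\in L_u$, put

$$z_u(\lambda)=\sum_{i\in L_u}\ \sum_{s=\pm1}\Big(\frac1{2|L_u|}+\frac{s\lambda_i}2\Big)z_u^{i,s}. \tag{4.1}$$

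The root takes $\lambda=0$. Any other task $u$ receives from its predecessor the numbers $\lambda_i$, $i\in L_{u^-}$, and the vector $\beta_u=z_{u^-}(\lambda)_{[u]}$. It determines its own $m_u$ numbers $\lambda_{(u,j)}$ from the linear system

$$z_u(\lambda)_{[u]}=\beta_u. \tag{4.2}$$

Finally, each task divides $z_u(\lambda)$ by its coordinate $\tau$.

## 5 Convergence

We make two assumptions about the execution. Neither restricts the relative speeds of the tasks.

**(A1)** Every local computation and every transmission takes a finite time. Requests for a lock are served in their order of arrival.

**(A2)** All tasks acquire their locks according to one fixed ordering of the buffers.

These assumptions exclude deadlock. Simultaneous updates involve disjoint buffers, so we may regard the updates as a sequence.

**Lemma 4.** *Throughout a run, $\Phi\le N$, and every buffer satisfies $\ln|\det P_e|\le\Lambda$ and $\|R_e\|\le\rho/2$. Every task makes at most*

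$$Q=8\Lambda/\gamma=O(\Lambda^3k^4)$$

*updates. If an alarm occurs, then (2.1) is not $r$-feasible.*

*Proof.* The three inequalities hold initially. Suppose that they hold before an update. Lemma 2 preserves the first and Step 5 preserves the second. Since $w_e\le\Phi\le N$, definition (3.1) then gives

$$\frac K2\|R_e\|^2+\gamma q_e\le\ln N+\Lambda\le2\Lambda. \tag{5.1}$$

Hence $\|R_e\|^2\le4\Lambda/K=\rho^2/4$, which completes the induction.

By (5.1), no counter exceeds $2\Lambda/\gamma$. Each update of task $u$ increases one of its at most four counters, so it makes at most $Q$ updates.

Finally, consider an update discarded at Step 5. By Lemma 2 it would produce a state with all $\|R_e\|\le\rho$. In that state $\ln|\det P_u|>\Lambda$, and Lemma 3 rules out $r$-feasibility. ∎

**Lemma 5.** *Suppose that every probe of every task has a witness for the current buffers. Then the systems (4.2) have unique solutions, all $|\lambda_i|\le1/k$, and the final pass produces a solution of (2.1). The first two assertions remain true if each $\beta_u$ is perturbed by at most $4\eta$ in the norm $\|\cdot\|_u$.*

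*Proof.* If $|\lambda_i|\le1/k$ for all $i\in L_u$, then (4.1) is a convex combination. In that case $z_u(\lambda)\in C_u$ and

$$\Big\|z_u(\lambda)_{[e]}-\xi_e^0-\sum_{i\in L_u}\lambda_i\xi_e^i\Big\|_e\le4\eta\qquad(e\in E_u). \tag{5.2}$$

Let $\mu\in\mathbb R^{m_u}$ be the vector of the task's own numbers $\lambda_{(u,j)}$. With the other numbers fixed, we can write $z_u(\lambda)_{[u]}=F+A\mu$. The $j$-th column of the square matrix $A$ is

$$\tfrac12\big(z_u^{(u,j),+1}-z_u^{(u,j),-1}\big)_{[u]}.$$

It is within $4\eta$ of $\xi_u^{(u,j)}$ in the norm $\|\cdot\|_u$. By (3.3),

$$\|A\mu\|_u\ge(1-4\eta\sqrt m)\|\mu\|\ge\|\mu\|/2. \tag{5.3}$$

So $A$ is nonsingular.

We proceed by induction from the root. Suppose that $|\lambda_i|\le1/k$ on $L_{u^-}$. Apply (5.2) with $e=u$, once to task $u^-$ and once to task $u$ with $\mu=0$. This gives $\|\beta_u-F\|_u\le8\eta$, or at most $12\eta$ after the perturbation. By (5.3), the solution of (4.2) satisfies $\|\mu\|\le24\eta=1/k$.

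At the root $m_u=1$, and $A=(\tau^+-\tau^-)/2$, where $\tau^\pm\ge0$ are the first coordinates of the two witnesses. The first coordinate of $z_u(0)$ therefore satisfies

$$\tau=\frac{\tau^++\tau^-}2\ge|A|\ge\frac{w_u}{2|P_u|}>0. \tag{5.4}$$

Without perturbations, (4.2) shows that all tasks have this same $\tau$ and that neighbors agree on their shared coordinates. The tasks that see a coordinate form a connected subtree, so all its copies agree. Division by $\tau$ gives a solution of (2.1). ∎

**Theorem 1.** *Under (A1)–(A2) every run ends. Whatever the order of execution, each task solves*

$$O(kQ)=O\big(m^8h^5\ln^3(2mN/r)\big)$$

*subproblems (3.4), and each link of $\mathcal H$ carries $O(Q)$ messages. The run either finds a solution of (2.1) or correctly reports that (2.1) is not $r$-feasible.*

*Proof.* A task returns to Step 1 at most $Q$ times because of its own updates. An update by one of its at most four neighbors causes at most one return from Step 3 and one from Step 4. So Step 1 is executed at most $9Q+1$ times. Each execution leads to at most $2k$ subproblems and to a bounded number of messages per link. By (A1)–(A2) the run ends.

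If there was an alarm, Lemma 4 applies. Otherwise every task is satisfied and has processed all reports. Its witnesses then refer to the final contents of the buffers, and Lemma 5 applies. ∎

We next show that short messages suffice. Local computations are still carried out with real numbers.

**Lemma 6.** *For some integer $b=O(\Lambda k)$, the method can be run so that all transmitted numbers are multiples of $2^{-b}$ of absolute value at most $2^b$. Theorem 1 remains valid, except that the final pass returns points of the sets $Z_u$ in which copies of a coordinate differ by at most $r$.*

*Proof.* In any run, $P_e$ is a product of at most $Q$ factors $I+W$ with $\|W\|\le\delta$. Moreover $\delta Q=64\Lambda/\eta=O(\Lambda k)$, and Lemma 4 gives $\exp(-\Lambda)\le w_e\le N$. Hence there is a number $\Gamma=\exp(O(\Lambda k))$, independent of the run, that bounds

$$\|M_e\|,\quad \|P_e^{-1}\|,\quad w_e,\quad 1/w_e,\quad K,\quad Q,\quad 1/\delta,\quad 1/r.$$

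By (3.2), the regularizing points have norms at most $\Gamma^{O(1)}$.

Scale the cut of Lemma 1 so that the maximum in (3.7) is $3\delta/4$. Round its entries to multiples of $2^{-b}$, and add $m2^{-b}$ to the first entry of each $g_e$. This preserves (3.5), because $\tau$ bounds the absolute value of every coordinate on $C_u$.

The quantities in (3.6) and (3.7) change by at most $\Gamma^{O(1)}2^{-b}$. Before rounding, (3.6) had slack at least $\eta\delta\exp(-\Lambda)/2$ by Lemma 1, and (3.7) had slack $\delta/4$. Both conditions therefore survive if $b$ is a large enough constant multiple of $\ln\Gamma$. The buffers then stay on the grid.

In the final pass, round each $\beta_u$ to the grid. Lemma 5 permits this perturbation. Round also the transmitted numbers $\lambda_i$, towards zero. This moves the center in (5.2) by at most $\Gamma^{O(1)}2^{-b}$. For large enough $b$ the two roundings together cost at most $4\eta$, so the bound $\|\beta_u-F\|_u\le12\eta$ still holds. By (5.2), the transmitted vectors have norms at most $\Gamma^{O(1)}$.

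Each task thus obtains a point of $C_u$. Any two copies of a coordinate, including $\tau$, differ by at most $2h2^{-b}$. By (5.4), the root has $\tau\ge\Gamma^{-O(1)}$. After division, the copies differ by at most $\Gamma^{O(1)}2^{-b}\le r$. ∎

We can now return to the stochastic program.

**Theorem 2.** *Let $X_n\subseteq[-1,1]^{2d}$ be closed and convex, let $\|c_n\|_1\le1$ and $0<\varepsilon\le1$, and put $\ell=\ln(2dN/\varepsilon)$. Under (A1)–(A2), $O(\ell)$ runs of the method either find an $\varepsilon$-solution of (1.1)–(1.2) or correctly report that the problem is infeasible. For every scenario tree and every order of execution:*

*(i) the task of each node solves $O(d^8\ell^9)$ regularized subproblems, each in $O(d)$ variables and involving only that node's constraints;*

*(ii) each task stores $O(d^2\ell)$ numbers besides its own data;*

*(iii) each arc of $\mathcal T$ carries $O(d^{11}\ell^{12})$ bits.*

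*Proof.* Use the reduction of section 2 and the rounding of Lemma 6. Every feasible policy has cost in $[-N,N]$. Make a first run with $\theta=N$. If it raises an alarm, the problem is infeasible by (R1).

Otherwise start from $\theta_-=-N$ and $\theta_+=N$, and bisect. An alarm at $\theta$ shows, by (R1), that the optimal value is at least $\theta$; set $\theta_-=\theta$. A successful run gives, by (R2), a policy that satisfies (1.2) within $\varepsilon$ and costs at most $\theta+\varepsilon/2$; store it and set $\theta_+=\theta$. The root of $\mathcal H$ broadcasts each outcome. After $O(\ell)$ runs we have $\theta_+-\theta_-\le\varepsilon/2$, and the policy from the last successful run is an $\varepsilon$-solution.

By (2.4), $k$ and $\Lambda$ are $O(d\ell)$, so $Q=O(d^7\ell^7)$. Theorem 1 gives (i). A task stores at most four buffers and the results of $2k$ probes, which gives (ii).

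A message contains at most one buffer and an address, or less data than that. It therefore has $O(kmb)=O(d^4\ell^3)$ bits. An arc carries $O(\ell)$ links, each with $O(Q)$ messages in each of $O(\ell)$ runs. This gives (iii). ∎

## 6 Conclusions

The method keeps the regularized subproblems, bounded storage and free order of processing of [17]. It differs in two ways.

- The buffers carry affine families of regularizing points. A discrepancy is absorbed where it arises, so the efforts at successive levels are not multiplied.
- Each buffer has an exponential weight that includes a count of updates. One global inequality then bounds the work of every individual task.

A cut stays valid when $Z_u$ shrinks. The bound $Q$ of Lemma 4 therefore also covers the whole history of a run in which constraints are added over time.

The dependence on $d$ and $\log(1/\varepsilon)$ cannot be removed. A node that merely has to copy its predecessor's decision must receive $\Omega(d\log(1/\varepsilon))$ bits for small $\varepsilon$. Our exponents are far above this, and we make no claim of practical efficiency. Updates of different tasks may also have to follow one another, so the theorems do not give polylogarithmic elapsed time.
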